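# A SHORT PROOF OF SINGULAR VALUE DECAY FOR PARAMETER-DEPENDENT LYAPUNOV MATRIX EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lyapunov equations with a symmetric positive definite coefficient matrix and a rank-one right-hand side, both depending on one parameter. The data are assumed to extend analytically to a Bernstein ellipse on which the coefficient matrix keeps a positive definite Hermitian part. Kressner, Plešinger, and Tobler showed that the matrix formed by placing solution samples side by side then has singular values of order $\exp(-c\sqrt{k})$, with an explicit $c$. We give a short, self-contained proof of their theorem, with the same assumptions and the same $c$. After an orthogonal transformation, the columns of this matrix are multiples of values of a single periodic analytic function of two variables, and the bound follows by truncating its Fourier series. No theorem on exponential sums or rational approximation is needed.

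## 1. Introduction

The subject of this paper is the Lyapunov matrix equation

$$A(\alpha)X(\alpha)+X(\alpha)A(\alpha)=B(\alpha)B(\alpha)^T,\qquad \alpha\in[-1,1], \tag{1.1}$$

where $A(\alpha)\in\mathbb{R}^{n\times n}$ is symmetric positive definite and $B(\alpha)\in\mathbb{R}^{n\times 1}$. The solutions at samples $\alpha_1,\dots,\alpha_m\in[-1,1]$ form an $n\times n\times m$ tensor. How far this tensor can be compressed in its first two modes is determined by the singular values of the matricization

$$X^{(1)}=\big[X(\alpha_1),\dots,X(\alpha_m)\big]\in\mathbb{R}^{n\times nm}. \tag{1.2}$$

Suppose that $A$ and $B$ extend analytically to a Bernstein ellipse $\mathcal{E}_{\rho_0}$, and that the Hermitian part of $A$ is positive definite there. For $1<\rho<\rho_0$, the main theorem of Kressner, Plešinger, and Tobler [7, Thm. 3.2] bounds $\sigma_{k+1}(X^{(1)})$ by a multiple of

$$\exp\left(-\pi\sqrt{\frac{\log\rho}{\log(8\kappa)}}\,\sqrt{k}\right),$$

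where $\kappa$, defined in (3.1) below, bounds the condition numbers of the matrices $A(\alpha)$ in (1.1). This estimate underlies their low-rank CG method.

For a fixed parameter, singular value decay is well understood; see [3, 9, 10] and the survey [11]. The same is true for parameter-dependent linear and nonlinear systems [8, 12]. The proof in [7], which is the only one we know of, joins these two lines of work by means of two successive approximations. First, each $X(\alpha)$ is replaced by a low-rank matrix built from matrix exponentials. The rate in this step is imported from the theory of approximating $1/x$ by exponential sums [5]. Second, each factor is approximated with respect to $\alpha$, using a result from [8] and Dahlquist's bound for the matrix exponential. The weights of the exponential sum are then estimated, and the two errors are balanced.

The proof given here makes only one approximation. If $v$ is an eigenvector of $A(\alpha)$ with eigenvalue $\lambda$, then $X(\alpha)v$ is a multiple of

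$$\big(A(\alpha)+\lambda I\big)^{-1}B(\alpha). \tag{1.3}$$

We regard $\lambda$ as a second, independent parameter. A change of variables makes (1.3) periodic in both parameters, and $k$ of its Fourier coefficients span the required subspace. Apart from basic linear algebra and Fourier series, only Cauchy's theorem and the maximum principle are used.

The individual ingredients have precedents. The reduction to shifted linear systems is the symmetric case of the Bartels–Stewart method [1]. Bounding singular values by expanding an analytic solution map is the approach of [8, 12], and our choice of coefficients is the weighted total degree truncation analyzed in [2]. The change of variables for $\lambda$ is a rescaled Jacobi function $\operatorname{dn}$, written as its known series of hyperbolic secants [4, 15]. Jacobi functions are familiar in this area from optimal ADI shifts [13] and from contour integration of resolvents [6]. Here the few properties that we need are read off the series. Our contribution is to combine these ingredients into a direct proof.

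In Section 2, we prove two lemmas concerning a fixed parameter value. In Section 3.1, they are used to prove the theorem. Section 3.2 is a supplement that plays no part in that proof. Under the same assumptions, it improves the numerical value of the constant, which the statement in [7] leaves unspecified.

## 2. No parameter

Throughout this section, $0<\mu_{\min}\le\mu_{\max}$ are given numbers and $\kappa=\mu_{\max}/\mu_{\min}$.

### 2.1. Reduction to shifted linear systems

A subspace that nearly contains the solutions of all shifted systems also nearly contains the columns of the solution of the Lyapunov equation.

**Lemma 2.1.** *Let $A\in\mathbb{R}^{n\times n}$ be symmetric with eigenvalues in $[\mu_{\min},\mu_{\max}]$, let $B\in\mathbb{R}^{n\times1}$, and let $AX+XA=BB^T$. Then, for every $P\in\mathbb{R}^{n\times n}$,*

$$\|PX\|_F\le\|B\|_2\max_{\lambda\in[\mu_{\min},\mu_{\max}]}\big\|P(A+\lambda I)^{-1}B\big\|_2 .$$

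*Proof.* Let $v_1,\dots,v_n$ be an orthonormal basis with $Av_j=\lambda_jv_j$. Applying the equation to $v_j$ gives $(A+\lambda_jI)Xv_j=(B^Tv_j)B$. Hence

$$\|PX\|_F^2=\sum_{j=1}^n\|PXv_j\|_2^2=\sum_{j=1}^n(B^Tv_j)^2\,\big\|P(A+\lambda_jI)^{-1}B\big\|_2^2 ,$$

and $\sum_j(B^Tv_j)^2=\|B\|_2^2$. □

### 2.2. A periodic parametrization of the shifts

The cosine maps a strip onto a Bernstein ellipse and the real axis onto $[-1,1]$. We need a similar map for the right half-plane and the interval $[\mu_{\min},\mu_{\max}]$.

**Lemma 2.2.** *Let $b=\pi^2/(2\log(5\kappa))$. On the strip $|\operatorname{Im}w|<b$ there is an even, $2\pi$-periodic, analytic function $\varphi$ such that*

$$\operatorname{Re}\varphi>0\qquad\text{and}\qquad[\mu_{\min},\mu_{\max}]\subset\varphi(\mathbb{R})\subset\mathbb{R}.$$

*Proof.* Put $L=\log(5\kappa)$ and

$$\varphi(w)=\sum_{j\in\mathbb{Z}}\frac{\mu_{\max}}{\cosh\big(L(w/\pi-2j)\big)} .$$

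For $w$ in the strip, each argument of $\cosh$ has the form $x+\mathrm{i}y$ with $|y|<\pi/2$, and $\operatorname{Re}\cosh(x+\mathrm{i}y)=\cosh x\cos y>0$. Each term therefore has positive real part and modulus at most $\mu_{\max}/(\cosh x\cos y)$. In particular, the series converges locally uniformly. Its sum is analytic, even, $2\pi$-periodic, and real on $\mathbb{R}$. Finally, $\varphi(0)\ge\mu_{\max}$, while $1/\cosh x\le2e^{-|x|}$ yields

$$\varphi(\pi)\le\frac{4\mu_{\max}e^{-L}}{1-e^{-2L}}\le\frac45\cdot\frac{25}{24}\,\mu_{\min}<\mu_{\min}.$$

By continuity, $\varphi$ takes all values in between. □

## 3. One parameter

We return to (1.1). For $\rho>1$, let

$$\mathcal{E}_\rho=\{\cos z:\ |\operatorname{Im}z|<\log\rho\}$$

be the open Bernstein ellipse, which has foci $\pm1$ and semi-axes summing to $\rho$. We set $\sigma_{k+1}(X^{(1)})=0$ for $k\ge n$.

### 3.1. Singular value decay of $X^{(1)}$

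The following is [7, Thm. 3.2]. Since $X^{(1)}$ has only $n$ rows, it matters that the constant does not depend on $n$, and we include this in the statement.

**Theorem 3.1.** *Suppose that $A:[-1,1]\to\mathbb{R}^{n\times n}$ and $B:[-1,1]\to\mathbb{R}^{n\times1}$ extend analytically to $\mathcal{E}_{\rho_0}$, that $A(\alpha)$ is symmetric for $\alpha\in[-1,1]$, and that $A(\alpha)+A(\alpha)^*$ is positive definite for $\alpha\in\mathcal{E}_{\rho_0}$. Given $1<\rho<\rho_0$, set $C_B=\max_{\eta\in\partial\mathcal{E}_\rho}\|B(\eta)\|_2^2$ and*

$$\mu_{\min}=\frac12\inf_{\alpha\in\mathcal{E}_\rho}\lambda_{\min}\big(A(\alpha)+A(\alpha)^*\big),\quad \mu_{\max}=\max_{\alpha\in[-1,1]}\lambda_{\max}\big(A(\alpha)\big),\quad\kappa=\frac{\mu_{\max}}{\mu_{\min}}. \tag{3.1}$$

*Then, for all integers $k\ge0$, the matrix (1.2) satisfies*

$$\sigma_{k+1}(X^{(1)})\le C\,C_B\exp\left(-\pi\sqrt{\frac{\log\rho}{\log(8\kappa)}}\,\sqrt{k}\right),$$

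*where $C$ is $\sqrt m/\mu_{\min}$ times a factor depending only on $\rho$ and $\kappa$. In particular, $C$ does not depend on $k$, $B$, or $n$.*

*Proof.* The closure of $\mathcal{E}_\rho$ is a compact subset of $\mathcal{E}_{\rho_0}$, so $\mu_{\min}>0$. Take $b$ and $\varphi$ from Lemma 2.2, and put

$$a=\log\rho,\qquad K=\frac{\sqrt{C_B}}{\mu_{\min}},\qquad\gamma=\sqrt{2ab}=\pi\sqrt{\frac{\log\rho}{\log(5\kappa)}},\qquad\gamma_0=\pi\sqrt{\frac{\log\rho}{\log(8\kappa)}}<\gamma .$$

*Expansion.* For $\alpha\in\mathcal{E}_\rho$, $\operatorname{Re}\lambda>0$, and any unit vector $u\in\mathbb{C}^n$,

$$\|(A(\alpha)+\lambda I)u\|_2\ge\operatorname{Re}\,u^*(A(\alpha)+\lambda I)u\ge\mu_{\min}+\operatorname{Re}\lambda. \tag{3.2}$$

Moreover, $\|B(\alpha)\|_2^2\le C_B$ by the maximum principle. Thus the function

$$f(z,w)=\big(A(\cos z)+\varphi(w)I\big)^{-1}B(\cos z),\qquad|\operatorname{Im}z|<a,\quad|\operatorname{Im}w|<b,$$

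is analytic with $\|f\|_2\le K$. It is even and $2\pi$-periodic in each variable, and real for real arguments. Consequently, for real $z$ and $w$,

$$f(z,w)=\sum_{p,q\ge0}c_{pq}\cos(pz)\cos(qw),\qquad c_{pq}\in\mathbb{R}^n,\quad\|c_{pq}\|_2\le4Ke^{-(ap+bq)}. \tag{3.3}$$

Indeed, $c_{pq}$ is $1$, $2$, or $4$ times the mean of $f(z,w)e^{\mathrm{i}(pz+qw)}$ over $[0,2\pi]^2$. By Cauchy's theorem and periodicity, the two paths of integration may be moved to $\operatorname{Im}z=a'$ and $\operatorname{Im}w=b'$ for any $0<a'<a$ and $0<b'<b$. The bound follows as $a'\to a$ and $b'\to b$.

*Counting.* List the pairs $(p,q)$ so that the values $s_1\le s_2\le\cdots$ of $ap+bq$ are nondecreasing. The unit squares $[p,p+1]\times[q,q+1]$ of the first $\nu$ pairs lie in the triangle $\{x,y\ge0,\ ax+by\le s_\nu+a+b\}$. Comparing areas gives $\nu\le(s_\nu+a+b)^2/(2ab)$, that is,

$$s_\nu\ge\gamma\sqrt\nu-a-b. \tag{3.4}$$

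*Truncation.* Let $P$ be the orthogonal projector whose kernel is spanned by the vectors $c_{pq}$ of the first $k$ pairs. By (3.3) and (3.4), for real $z$ and $w$,

$$\|Pf(z,w)\|_2\le4Ke^{a+b}\sum_{\nu>k}e^{-\gamma\sqrt\nu}\le C_0Ke^{-\gamma_0\sqrt k},\qquad C_0:=4e^{a+b}\sum_{\nu\ge1}e^{-(\gamma-\gamma_0)\sqrt\nu}.$$

The number $C_0$ is finite and depends only on $\rho$ and $\kappa$.

Now let $\alpha\in[-1,1]$. The eigenvalues of $A(\alpha)$ lie in $[\mu_{\min},\mu_{\max}]$. For every $\lambda$ in this interval, Lemma 2.2 shows that $(A(\alpha)+\lambda I)^{-1}B(\alpha)$ is a value of $f$ at real arguments. Lemma 2.1 therefore gives

$$\|PX(\alpha)\|_F\le\frac{C_0}{\mu_{\min}}\,C_B\,e^{-\gamma_0\sqrt k}. \tag{3.5}$$

Since $(I-P)X^{(1)}$ has rank at most $k$, we conclude that

$$\sigma_{k+1}(X^{(1)})\le\|PX^{(1)}\|_F\le\frac{C_0\sqrt m}{\mu_{\min}}\,C_B\,e^{-\gamma_0\sqrt k}.\qquad\square$$

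The projector $P$ does not depend on the samples. By (3.5), one subspace of dimension at most $k$ serves for the whole parameter interval.

### 3.2. A supplement on the size of the constant

The factor $C_0$ above grows like a power of $\log\kappa$. The statement of [7, Thm. 3.2] allows this, but the proof given there arrives at the value

$$C=\frac{17\rho\sqrt m}{\mu_{\min}(1-\rho^{-1})}\Big(e^{\pi^2/\log(8\kappa)}+\rho\Big), \tag{3.6}$$

which has no such growth. For readers interested in this value, we show that Lemmas 2.1 and 2.2 also yield a smaller one. The argument uses the rational function of the ADI method, with shifts of the type in [13], and a standard low-rank approximation of the Cauchy kernel; see, e.g., [14, Lemma 2.3]. Everything needed is proved below.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, for all integers $k\ge0$,*

$$\sigma_{k+1}(X^{(1)})\le\frac{\sqrt m}{\mu_{\min}}\left(3e^{\pi^2/\log(5\kappa)}+\frac{2\rho}{1-\rho^{-1}}\right)C_B\exp\left(-\pi\sqrt{\frac{\log\rho}{\log(5\kappa)}}\,\sqrt k\right).$$

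*Proof.* We keep the notation $a,b,\gamma,K,\varphi$, and let $\lambda$ range over $[\mu_{\min},\mu_{\max}]$. Set $\ell=\lfloor\gamma\sqrt k/(2b)\rfloor$ and $d=\lfloor\gamma\sqrt k/a\rfloor$, so that $\ell d\le k$. Define

$$r(x)=\prod_{j=1}^{\ell}\frac{x-\xi_j}{x+\xi_j},\qquad\xi_j=\varphi\Big(\frac{(2j-1)\pi}{2\ell}\Big)>0 .$$

Then $|r|\le1$ on the right half-plane. We claim that

$$r(\lambda)^2\le6e^{-2\ell b}. \tag{3.7}$$

This is clear for $\ell=0$. For $\ell\ge1$, the function $r(\varphi(w))$ is even and $2\pi$-periodic, so it vanishes at all zeros of $\cos(\ell w)$. Hence $r(\varphi(w))/\cos(\ell w)$ is analytic and periodic on $|\operatorname{Im}w|<b$. On the lines $|\operatorname{Im}w|=b'$, $0<b'<b$, its modulus is at most $1/\sinh(\ell b')$. The maximum principle and Lemma 2.2 give $|r(\lambda)|\sinh(\ell b)\le1$. Now (3.7) follows from $|r(\lambda)|\le 1$ and $e^{2\ell b}\le2+4\sinh^2(\ell b)$.

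For $\alpha\in\mathcal{E}_\rho$, consider

$$g_\lambda(\alpha)=\big(I-r(\lambda)\,r(A(\alpha))\big)\big(A(\alpha)+\lambda I\big)^{-1}B(\alpha).$$

Since $\operatorname{Re}u^*A(\alpha)u\ge0$, we have $\|(A(\alpha)-\xi_jI)u\|_2\le\|(A(\alpha)+\xi_jI)u\|_2$ for all $u$, and so $\|r(A(\alpha))\|_2\le1$. By (3.2), $\|(A(\alpha)+\lambda I)^{-1}B(\alpha)\|_2\le K/2$. Thus $\|g_\lambda\|_2\le K$ on $\mathcal{E}_\rho$. As in (3.3), the $p$th cosine coefficient of $g_\lambda(\cos z)$ has norm at most $2K\rho^{-p}$.

The polynomial $\prod_j(x+\xi_j)-r(\lambda)\prod_j(x-\xi_j)$ vanishes at $x=-\lambda$ and is therefore divisible by $x+\lambda$. It follows that every $g_\lambda$ is a real linear combination of the $\ell$ functions

$$A(\alpha)^i\prod_{j=1}^{\ell}\big(A(\alpha)+\xi_jI\big)^{-1}B(\alpha),\qquad0\le i<\ell,$$

which do not depend on $\lambda$. The cosine coefficients of index $p<d$ of all the $g_\lambda(\cos z)$ thus span a space of dimension at most $\ell d\le k$. Let $P$ be the orthogonal projector with this kernel.

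For $\alpha\in[-1,1]$, the matrix $A(\alpha)$ is symmetric, so (3.7) gives $\|r(\lambda)r(A(\alpha))\|_2\le6e^{-2\ell b}$. Therefore

$$\big\|P(A(\alpha)+\lambda I)^{-1}B(\alpha)\big\|_2\le3Ke^{-2\ell b}+\frac{2K\rho^{-d}}{1-\rho^{-1}}\le K\left(3e^{2b}+\frac{2\rho}{1-\rho^{-1}}\right)e^{-\gamma\sqrt k}.$$

Lemma 2.1 completes the proof as before. □

For $\kappa\ge1$ we have $\pi^2/\log(5\kappa)-\pi^2/\log(8\kappa)<1.4$, and $3e^{1.4}<17$. The constant in Proposition 3.2 is therefore always smaller than (3.6).

## 4. Conclusions and future work

Under the assumptions of Theorem 3.1, the singular value decay for a Lyapunov equation with one parameter reduces to the decay of Fourier coefficients for a linear system with two parameters. This accounts for each part of the exponent in [7]. The quantities $\log\rho$ and $1/\log(8\kappa)$ reflect the widths of two strips of analyticity, and $\sqrt k$ comes from the area of a triangle.

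The symmetry of $A(\alpha)$ enters the proof of Theorem 3.1 only through Lemma 2.1, where it provides real eigenvalues and orthonormal eigenvectors. The nonsymmetric case, raised as a question in [7], is not treated here. Extending the argument to it would require a substitute for that lemma and a parametrization of complex shifts.
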